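# Exact Convex Training of CNNs Without Full Enumeration: Two-Layer Networks in Smoothed Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergen and Pilanci showed that a two-layer ReLU convolutional neural network (CNN) with average pooling and weight decay can be trained exactly by a convex program indexed by activation patterns. For $n$ images, $K$ patches and filter size $h$, there can be $\Theta((nK)^{h-1})$ patterns. Under the Exponential Time Hypothesis, no algorithm has a worst-case exponent sublinear in $h$. We remove $h$ from the exponent when arbitrary bounded images and labels are perturbed by Gaussian noise. For fixed filter size, noise level and normalized weight decay, and $K$ polynomial in $n$, we find $O((nK)^5)$ patterns in $O((nK)^{12})$ operations. With high probability, the convex program on these patterns has exactly the optimal value of the non-convex problem and yields a globally optimal network. Patches may overlap, and we assume neither a planted model nor a non-degenerate solution. For fully connected networks, our dependence on the noise level is conditionally optimal up to a factor $\log h$ in the exponent.

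## 1 Introduction

Exact convex formulations reduce the training of shallow ReLU networks to finite convex programs (Pilanci & Ergen, 2020). For CNNs, Ergen & Pilanci (2021) proved that the program has polynomial size when the filter size $h$ is fixed. The degree of this polynomial grows with $h$. For $3\times3$ filters on color images, the number of activation patterns is of order $N^{26}$, where $N=nK$ is the total number of patches. We show that, on randomly perturbed data, an *exact* program can be constructed and solved with an exponent that is an *absolute constant*.

Existing approaches enumerate all patterns, give up exactness, or require special structure. The Frank–Wolfe and cutting-plane methods of Sahiner et al. (2021) scan the whole arrangement. Mishkin et al. (2022) proved that a subsampled program is exact if it contains the optimal patterns, but this does not tell us how to find them. For Gaussian data with sample size proportional to dimension, random patterns give an $O(\sqrt{\log n})$ approximation (Kim & Pilanci, 2024). Wang & Pilanci (2023) gave exact polynomial-time algorithms for orthogonally separable data.

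**The worst-case barrier:** With one patch and all labels equal to one, the zero network is optimal exactly when the zonotope generated by the samples lies in a Euclidean ball whose radius is the weight decay parameter. Das et al. (2026) proved that deciding this is W[1]-hard in the dimension and, under the Exponential Time Hypothesis (ETH), requires exponent $\Omega(h)$. See also Dewasurendra & Jayawardhana (2026). Some restriction on the inputs is therefore needed for a constant exponent. We use the smoothed model of Spielman & Teng (2004).

**Our contributions:**

- We construct an exact convex program for smoothed data whose size and construction time have exponents independent of $h$ (Theorem 2.1 and Table 1). Its patterns cover every filter of every optimal network.
- We prove an isolation lemma for the dual constraint (Lemma 4.4). It holds simultaneously for the residuals of all networks of bounded norm, so it applies to iterates that depend on the noise.
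- For $K=1$, our dependence on the noise level $\sigma$ is $\sigma^{-O(h\log h)}$. We show that $\sigma^{-o(h)}$ would give a $V^{o(k)}$ algorithm for $k$-Clique on $V$ vertices (Proposition 3.1).

**Table 1:** Dependence on $N=nK$ for fixed filter size, noise level and normalized weight decay, with $K$ polynomial in $n$. Accuracy factors are omitted.

| | Ergen & Pilanci (2021) | This paper |
|---|---|---|
| Data | arbitrary | arbitrary bounded, plus noise |
| Equivalence | exact | exact with high probability |
| # of variables | $O(N^{h-1})$ | $O(N^5)$ |
| # of constraints | $O(N^{h})$ | $O(N^6)$ |
| Training time | $O(N^{3h})$ | $O(N^{c})$, $c$ absolute |

**Notation and preliminaries:** We write $\|\cdot\|$ for the Euclidean norm, $(t)_+=\max\{t,0\}$, and $A=B\pm\delta$ for $|A-B|\le\delta$. Running times count real arithmetic operations, square roots and comparisons.

The pixels of the images $x_1,\dots,x_n\in\mathbb R^d$ are indexed by points of an integer lattice, with channels as one axis. The $K$ patches are distinct translates, inside the image, of a window of $h\ge2$ pixels. Any stride or dilation is allowed. The matrix $E_k\in\mathbb R^{h\times d}$ extracts patch $k$, and $X_k\in\mathbb R^{n\times h}$ has rows $x_{ik}=E_kx_i$. Each patch meets fewer than $h^2$ others. The products $E_{k'}E_k^T$ take at most $h^2$ nonzero values, and for $k\ne k'$ they are partial shifts and hence nilpotent.

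**Prior work (Ergen & Pilanci, 2021):** Their main result, Theorem 2.1 of that paper, is program (4) below with *all* patterns included. Their complexity bound is $O(h^3r_c^3(nK/r_c)^{3r_c})$, where $r_c\le h$ is the rank of the stacked patch matrices. The form of the program and the recovery of weights are theirs. Our contribution is to find a small sufficient set of patterns.

Our search resembles the dyadic refinement of Flinth et al. (2023), whose rates require twice differentiable features and a non-degenerate solution. Counting near-optimal cells of a random function appears in Grill et al. (2018) for Brownian motion. Our counting argument adapts the weight-shifting proof of the isolation lemma (Mulmuley et al., 1987; Ta-Shma, 2015) and combines it with Maurey's empirical method (Pisier, 1981). Beier & Vöcking (2004) used isolation in the smoothed analysis of discrete problems.

### 1.1 Convolutional hyperplane arrangements

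The $N$ hyperplanes $x_{ik}^Tu=0$ divide $\mathbb R^h$ into open cones. The *pattern* of such a cone is $S=(S^1,\dots,S^K)$, where $S^k=\{i:x_{ik}^Tu>0\}$. If $D(S^k)$ is the diagonal indicator matrix of $S^k$, the closure of the cone is
$$\mathcal K_S=\{u:(2D(S^k)-I_n)X_ku\ge0\ \text{ for all }k\}.$$
On $\mathcal K_S$ we have $(X_ku)_+=D(S^k)X_ku$.

### 1.2 Smoothed data

An adversary chooses clean data $x_i^0\in[-1,1]^d$ and $y^0\in[-1,1]^n$. For $\sigma\in(0,1]$, the training set is
$$x_i=x_i^0+\sigma g_i,\qquad y=y^0+\sigma\xi,$$
where all entries of $g_1,\dots,g_n,\xi$ are independent standard Gaussians. The algorithm does not see the clean data. Noise is added to pixels, so overlapping patches remain dependent.

**Remark 1.1.** Smoothing does not shrink the full program. At least $N/h^2$ patches are pairwise disjoint, and these are almost surely in general position. For fixed $h$ there are therefore $\Theta(N^{h-1})$ patterns (Cover, 1965).

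## 2 Two-layer CNNs with average pooling

Let $\phi(u)=\sum_k(X_ku)_+\in\mathbb R^n$ and $\bar\phi=\phi/K$. For $m\ge n$ filters and $\beta>0$, the training problem is
$$p^*=\min_{\{u_j,w_j\}}\frac12\Big\|\sum_{j=1}^m\phi(u_j)w_j-y\Big\|^2+\frac\beta2\sum_{j=1}^m\big(\|u_j\|^2+w_j^2\big).\tag{1}$$

Let $\|f\|_\phi$ be the minimum of $\sum_j|\alpha_j|$ over representations $f=\sum_j\alpha_j\bar\phi(q_j)$ with unit vectors $q_j$. At most $n$ terms are needed. Indeed, with more terms we can move the coefficients along a linear dependence, in a direction that does not increase their $\ell_1$ norm, until one vanishes. We call this standard step *support reduction*. Rescaling each filter then gives
$$p^*=\min_f\ \frac12\|f-y\|^2+\frac\beta K\|f\|_\phi.\tag{2}$$

The minimizer $f^*$ is unique. Put
$$R^*(\beta)=\|f^*\|_\phi,\qquad v^*=y-f^*,\qquad F_v(u)=v^T\phi(u)/\|u\|.$$
The first-order conditions for adding a term and for rescaling a term give the dual constraint
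$$|F_{v^*}(u)|\le\beta\ \text{ for all }u\neq0,\quad\text{with equality at every nonzero optimal filter.}\tag{3}$$

**Theorem 2.1.** *Let $a\ge1$ satisfy $nK\le n^a$, let $R\ge1$, and set*
$$\kappa=\min\{K,e^{h/(2\sigma^2)}\},\qquad \ell=\lceil10^4ah\ln(20h)\rceil,\qquad \bar N=nK+(\kappa R/\sigma)^\ell .$$
*There are a constant $C=C(h,a)$ and a deterministic algorithm that, given the training set and $a,\sigma,R,\beta$, outputs a set $\mathcal I$ of at most $C\bar N^5$ patterns in at most $C\bar N^{12}$ operations.*

*For any clean data, with probability at least $1-1/\bar N$ the following holds for all $\beta>0$ with $R^*(\beta)\le R$. Every nonzero filter of every solution of (1) lies in $\bigcup_{S\in\mathcal I}\mathcal K_S$, and*
$$p^*=\min_{\substack{c_S,c_S'\in\mathcal K_S\\ S\in\mathcal I}}\ \frac12\Big\|\sum_{S\in\mathcal I}\sum_{k=1}^KD(S^k)X_k(c_S'-c_S)-y\Big\|^2+\beta\sum_{S\in\mathcal I}\big(\|c_S\|+\|c_S'\|\big).\tag{4}$$
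*Moreover, a solution of (1) is obtained from the nonzero blocks of a solution of (4) by forming the pairs*
$$\Big(c_S'/\sqrt{\|c_S'\|},\ \sqrt{\|c_S'\|}\Big),\qquad\Big(c_S/\sqrt{\|c_S\|},\ -\sqrt{\|c_S\|}\Big)$$
*and applying support reduction.*

Exact training is thus fixed-parameter tractable in $(h,a,R,1/\sigma)$ on smoothed data. If the loss is averaged over images and the pooling over patches, the weight decay parameter becomes $\beta/(nK)$. When this normalized parameter is bounded below, the norm condition holds automatically.

**Corollary 2.1.** *There is an absolute constant $c$ such that, on the event of Theorem 2.1, a network with objective at most $p^*+\epsilon$ can be computed in $C\bar N^c\log(2/\epsilon)$ operations, for any $\epsilon\in(0,1)$ and any $\beta$ with $R^*(\beta)\le R$. In particular, fix $h,a,\sigma$ and $\lambda>0$. With probability at least $1-1/(nK)-e^{-2n}$, this takes $O((nK)^c\log(2/\epsilon))$ operations for every $\beta\ge\lambda nK$.*

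The theorem is proved in Section 4 and the corollary in Appendix A.4.

**Why few patterns suffice:** By (3), only patterns near the maximizers of $|F_{v^*}|$ matter. The smooth part of this function can be almost constant, so curvature does not localize them. We use its rough random part instead. This part makes it unlikely that many separated filters are all nearly optimal, whatever the smooth part is.

## 3 A lower bound in the noise level

For $K=R=a=1$, Corollary 2.1 gives time $C(h)\,\sigma^{-O(h\log h)}n^{O(1)}\log(2/\epsilon)$. Even polynomial dependence on $1/\epsilon$ would not allow a much better exponent of $1/\sigma$.

**Proposition 3.1.** *Let $K=1$. Suppose an algorithm runs in time $C(h)(n/(\sigma\epsilon))^{o(h)}$ and has the following guarantee for all clean data and all $\sigma,\beta,\epsilon$: with probability at least $3/4$, either $R^*(\beta)>1$ or it returns a network with objective at most $p^*+\epsilon$. Then $k$-Clique on $V$ vertices has a bounded-error randomized algorithm with running time $C'(k)V^{o(k)}$ in the same model of computation.*

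In the bit model, such a clique algorithm contradicts randomized ETH. The proof is in Appendix A.5.

## 4 Proof of the main result (Theorem 2.1)

Throughout, $C$ denotes computable constants that depend only on $h$ and $a$. Let $L$ be the smallest power of two with $L\ge\max\{L_0\kappa R/\sigma,N^{1/\ell}\}$, and put $M=L^\ell$. We choose $L_0=L_0(h,a)$ last, so that
$$C\kappa R/\sigma\le L,\qquad C\ln M\le\sqrt L$$
for each of the finitely many constants in the lemmas below. Then $\max\{N,\bar N/2\}\le M\le(2L_0)^\ell\bar N$, so it suffices to prove bounds in terms of $M$.

### 4.1 The search

Since $F_v$ is invariant under positive scaling, we work on $\Sigma=\{u:\|u\|_\infty=1\}$, where $1\le\|u\|\le\sqrt h$. A *cube* is a closed dyadic $(h-1)$-dimensional cube in a facet of $\Sigma$, with side between $M^{-2}$ and $L^{-4}$. Cubes of side $L^{-4}$ are *roots*. A cube is a *leaf* if at most $M^{1/(10h)}$ of the $N$ hyperplanes meet it.

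A vector is *admissible* if it is given in the form
$$v=\pm\Big(y-\sum_{j\le n}\alpha_j\bar\phi(q_j)\Big),\qquad\|q_j\|=1,\qquad\sum_j|\alpha_j|\le R.$$
We analyze the plus sign. The minus sign follows on replacing $(y^0,\xi)$ by $(-y^0,-\xi)$, which doubles the failure probability.

A cube of side $\rho$ is *regular* for $v$ if its distance from each subspace $\mathbb R\,E_{k'}E_k^Tq_j$ is at least $L^3\rho$. Otherwise it is *singular*. Subcubes of regular cubes are regular.

These subspaces include at most $h^2n$ lines. A point of $\Sigma$ within distance $\delta$ of such a line is within $C\delta$ of one of the two points where the line meets $\Sigma$. There are thus at most $CnL^{3(h-1)}$ singular cubes of each side. A maximal regular cube is a root or a child of a singular cube. Summing over sides, we find that
$$\text{each root contains at most }nL^{3h}\text{ cubes that are singular or maximal regular.}\tag{5}$$

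Let $I_Q$ be the tensor-product polynomial interpolant of $v^T\phi$ on $Q$, with $10\ell+1$ equally spaced nodes per axis. The *score* of $Q$ is $\max_{u\in Q}I_Q(u)/\|u\|$. Comparing two scores is a first-order statement over the reals of size $C$. By quantifier elimination it takes $C$ operations.

**Search$(v)$.** Treat each root separately. Start with a list containing that root, and repeat the following steps down to side $M^{-2}$.

1. Store every leaf in the list and remove it.
2. Keep all singular cubes and the $\lceil M^{4.1}\rceil$ regular cubes of highest score.
3. Replace each kept cube by its children.

There are at most $L^{4h}$ roots, so the search visits at most $M^{4.3}$ cubes. We will show that the stored leaves contain all near-maximizers of $F_v$.

### 4.2 Local structure of the dual constraint

Fix a root with center $u_0$. Let $\nu_{ik}$ be the density of $x_{ik}^Tu_0$ at zero, and put $\nu=\sum_{i,k}\nu_{ik}\le N/\sigma$. For a cube $Q$ of side $\rho$ in this root, define
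$$\mu=\nu\rho\le N,\qquad\tau(\rho)=\sqrt{\nu\rho^3}.$$
These quantities are used only in the analysis. Note that
$$\tau(\rho)\ge\rho\ge1/(LM)\quad\text{whenever }\nu\rho\ge1.\tag{6}$$

With $u_Q$ the center of $Q$, let
$$r_i(u)=\sum_k\Big((x_{ik}^Tu)_+-\mathbb 1[x_{ik}^Tu_Q\ge0]\,x_{ik}^Tu\Big),\qquad\tilde r=r-\mathbb Er,$$
$$G_q(u)=\bar\phi(q)^Tr(u)-\mathbb E\big[\bar\phi(q)^Tr(u)\big].$$
Thus $\phi-r$ is linear in $u$. Expectations are taken with $u$ and $q$ fixed, and data-dependent values are substituted afterwards. Let $\mathcal P$ be the set of polynomials on $Q$ with degree at most $10\ell$ and supremum norm at most $M^5$.

The next three lemmas are proved in Appendices A.1–A.3.

**Lemma 4.1.** *With probability at least $1-M^{-3}$, the following statements hold.*

*(a) All patch entries and all $\xi_i$ have absolute value at most $L$. Every cube meets at most $L\max\{1,\mu\}$ hyperplanes.*

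*(b) For every cube with $\mu\ge1$, every $u\in Q$ and every unit $q$, we have $|y^T\tilde r(u)|\le L\tau(\rho)$ and $|G_q(u)|\le L\tau(\rho)$.*

**Lemma 4.2.** *On this event, let $v$ be admissible and let $Q$ be regular with $\mu\ge1$. Then some $P\in\mathcal P$ satisfies*
$$v^T\phi(u)=P(u)+y^T\tilde r(u)-\sum_j\alpha_jG_{q_j}(u)\pm M^{-5}\qquad(u\in Q),\tag{7}$$
*and the score of $Q$ equals $\max_QF_v\pm L^2\tau(\rho)$.*

The third lemma says that a small change of the label noise raises bumps at prescribed places, up to a polynomial. Call $(Q,\Lambda)$ a *step* if $\Lambda\ge2$ is a power of two and
$$L^{16}\Lambda^5\le\mu^{1/(2a)}.\tag{8}$$
For a step, put
$$s=\rho/\Lambda,\qquad t=L^{12}\Lambda^3,\qquad H=\sigma\tau(s)/L,$$
and let $\Gamma$ be the grid of spacing $s/L$ in $Q$. Then $\nu s\ge1$, $t\le M$, and $H/L\ge L^{-3}\tau(s)\ge M^{-2}$.

**Lemma 4.3.** *For every step and every $z\in\Gamma$, there are a vector $b_z\in\mathbb R^n$ that depends on the images but not on $\xi$, and a deterministic function $\psi_z$ on $Q$ with*
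$$\psi_z(u)\ge1-\frac{C\|u-z\|}s,\qquad|\psi_z(u)|\le C\Big(\frac s{\sigma\|u-z\|}\Big)^h,\tag{9}$$
*such that the following holds with probability at least $1-M^{-3}$. For every step and every $L^2s$-separated $Z\subseteq\Gamma$ of size $t$, the vector $b_Z=\sum_{z\in Z}b_z$ satisfies*
$$\|b_Z\|^2\le t,\qquad|\xi^Tb_Z|\le Ct,\tag{10}$$
*and, for some $P_Z\in\mathcal P$,*
$$\sigma b_Z^T\tilde r(u)=P_Z(u)+H\sum_{z\in Z}\psi_z(u)\pm H/L\qquad(u\in Q).\tag{11}$$

### 4.3 Isolation for all admissible vectors

A step divides $Q$ into $\Lambda^{h-1}$ subcubes. For the nearly optimal subcubes, the exponent $h-1$ drops to $3$.

**Lemma 4.4.** *With probability at least $1-3M^{-3}$, the events of Lemmas 4.1 and 4.3 hold together with the following. For every step $(Q,\Lambda)$ and every admissible $v$ for which $Q$ is regular, the set*
$$A_v=\{u\in Q:F_v(u)\ge\max\nolimits_QF_v-L^{-3}\tau(s)\}$$
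*meets at most $L^{12h}\Lambda^3$ subcubes of side $s$.*

**Proof.** Fix the images and a step. Let $\mathcal B$ be the set of $\xi$ for which both events hold and some such $A_v$ contains $\bar t=L^{3h+1}t$ points that are $6L^2s$-separated. Rounding any $t$ of these points to $\Gamma$ gives a $5L^2s$-separated set $Z$, which we call a *witness* for $\xi$. Let $\mathcal B_Z\subseteq\mathcal B$ consist of the $\xi$ with witness $Z$. These sets are projections of Borel sets and hence measurable. Every $\xi\in\mathcal B$ has at least $\binom{\bar t}t\ge L^{(3h+1)t}$ witnesses.

We show that the translates $\mathcal B_Z+b_Z$ overlap little, because $Z$ can almost be recovered from $\xi+b_Z$ and a short hint.

*Hints.* Take an $M^{-10}$-net of the unit sphere. Call $0$ and the functions $\pm RG_q$, with $q$ in this net, *atoms*. They are bounded on $Q$ by $L^2\tau(\rho)$, and $G_q(u)$ is $M^3$-Lipschitz in each argument. After rounding the $q_j$ to the net, $\sum_j\alpha_jG_{q_j}$ is a convex combination of atoms. Sample $t_0=L^{11}\Lambda^3$ atoms independently from this combination. By Hoeffding's inequality and a union bound over an $M^{-10}$-net of $Q$, some sample average approximates the original sum uniformly on $Q$ within
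$$CL^2\tau(\rho)\sqrt{\ln M/t_0}+M^{-5}\le L^{-3}\tau(s)\le H/L.$$
Here we used $\tau(\rho)=\Lambda^{3/2}\tau(s)$.

The set $2\mathcal P$ has an $M^{-4}$-net of size $M^C$ in the supremum norm. A *hint* is a pair $(g,\theta)$, where $\theta\in M^{-3}\mathbb Z\cap[-M^3,M^3]$ and
$$g=(\text{a polynomial in this net})+(y^0)^T\tilde r-(\text{an average of }t_0\text{ atoms}).$$
There are at most $M^{Ct_0}\le e^t$ hints, and the set of hints does not depend on $\xi$.

*Recovery.* Let $\xi\in\mathcal B_Z$, with corresponding vector $v$ and points $u_1,\dots,u_t\in A_v$. Put $\xi'=\xi+b_Z$. By (7) and (11), some hint function $g$ satisfies
$$\widehat F(u):=\frac{g(u)+\sigma\xi'^T\tilde r(u)}{\|u\|}=F_v(u)+\frac H{\|u\|}\sum_{z\in Z}\psi_z(u)\pm\frac{CH}L .$$
The decay exponent $h$ in (9) exceeds the dimension of $Q$. Summing over dyadic shells, the points of $Z$ at distance at least $L^2s$ from $u$ therefore contribute at most $C(\sigma L^2)^{-h}\le1/L$ to $\sum_z|\psi_z(u)|$. Consequently,
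$$\widehat F(u_j)\ge\max\nolimits_QF_v+\frac H{2\sqrt h},\qquad\widehat F(u)\le\max\nolimits_QF_v+\frac{CH}L\quad\text{if }\operatorname{dist}(u,Z)\ge L^2s .$$
Since $|F_v|\le M^2$, some hint value $\theta$ lies strictly between these two levels. The set $U=\{u\in Q:\widehat F(u)\ge\theta\}$ is then within Hausdorff distance $L^2s$ of $Z$. It is determined by $\xi'$ and the hint.

Consider two $5L^2s$-separated sets within this distance of the same $U$. Each point of one has exactly one point of the other within distance $2L^2s$. So at most $(CL^{3(h-1)})^t\le L^{3ht}$ witnesses correspond to a given $U$. Hence every $\xi'$ lies in at most $e^tL^{3ht}$ of the translates.

*Counting.* By (10), translation by $b_Z$ multiplies the Gaussian density on $\mathcal B_Z$ by $\exp(-\xi^Tb_Z-\|b_Z\|^2/2)\ge e^{-Ct}$. Therefore
$$L^{(3h+1)t}\,\mathbb P(\mathcal B)\le\sum_Z\mathbb P(\mathcal B_Z)\le e^{Ct}\sum_Z\mathbb P(\mathcal B_Z+b_Z)\le e^{(C+1)t}L^{3ht}.$$
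This gives $\mathbb P(\mathcal B)\le(e^{C+1}/L)^t\le e^{-L}$. Averaging over the images and summing over the at most $M^C$ steps gives a failure probability below $M^{-3}$.

Outside $\mathcal B$, a maximal separated subset of $A_v$ gives a cover by $\bar t$ balls of radius $6L^2s$. These meet at most $L^{2h}\bar t\le L^{12h}\Lambda^3$ subcubes. ∎

### 4.4 Correctness of the search

**Lemma 4.5.** *On the event of Lemma 4.4, the following holds for every admissible $v$. Each $u\in\Sigma$ with $F_v(u)\ge\max_\Sigma F_v-2/(LM)$ lies in a leaf stored by Search$(v)$.*

**Proof.** Fix a root containing $u$, and let $F^*$ be the maximum of $F_v$ on it. Suppose this root contains a non-leaf of side $\delta$. Lemma 4.1(a) gives
$$\nu\delta\ge M^{1/(10h)}/L\ge M^{1/(20h)}\ge L^{64a}.$$
We claim that at most $M^{4.1}$ regular cubes of side $\delta$ in the root meet $A=\{F_v\ge F^*-L^3\tau(\delta)\}$.

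Fix a maximal regular cube, of side $\rho_0$. If $\rho_0\le L^4\delta$, it has at most $L^{4h}$ subcubes of side $\delta$. Otherwise define
$$s_0=L^4\delta,\qquad s_{j+1}=\min\{\rho_0,\Lambda_js_j\},$$
where $\Lambda_j$ is the largest power of two not exceeding $(\nu s_j)^{1/(20a)}$. Stop when $s_T=\rho_0$. Each cube of side $s_{j+1}$ satisfies (8) with ratio $s_{j+1}/s_j$.

Except possibly at the last stage, $\ln(\nu s_j)$ grows by a factor of at least $1+1/(40a)$. It stays between $(\ln M)/(20h)$ and $\ln M$. Hence $T\le81a\ln(20h)$.

Since $L^3\tau(\delta)=L^{-3}\tau(s_0)\le L^{-3}\tau(s_j)$, the part of $A$ in a subcube of side $s_{j+1}$ lies in the corresponding set $A_v$. Applying Lemma 4.4 from side $\rho_0$ downwards, we see that $A$ meets at most
$$L^{12hT}(\rho_0/s_0)^3\le L^{12hT}N^3$$
subcubes of side $s_0$. Each contains at most $L^{4h}$ cubes of side $\delta$. By (5), the total over maximal regular cubes is at most $nN^3L^{12hT+7h}$. This is at most $M^{4.1}$ because $12hT+7h\le\ell/10$, which proves the claim.

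Now follow a nested sequence of cubes containing $u$. Singular non-leaves are always kept. By (6) and Lemma 4.2, a regular non-leaf of side $\delta$ containing $u$ has score at least $F^*-(2+L^2)\tau(\delta)$. Every regular cube of that side with at least this score meets $A$. By the claim, the cube containing $u$ is kept. Finally, every cube of side $M^{-2}$ has $\mu<1$ and is a leaf. ∎

### 4.5 Constructing the convex program

We work on the event of Lemma 4.4 for both signs. Its probability is at least $1-6M^{-3}\ge1-1/\bar N$.

*Maximizing the dual constraint.* The hyperplanes divide a leaf into at most $CM^{0.1}$ closed cells of full dimension. These can be listed in $CM^{0.1}$ operations (Edelsbrunner et al., 1986). Each cell generates a cone that is contained in some $\mathcal K_S$ and is defined by at most $M^{1/(10h)}+2h$ inequalities.

On this cone, $v^T\phi(u)=p^Tu$ for a vector $p$. If $F_v$ has a positive maximum there, it is attained at the projection of $p$ onto the cone. That point is also the projection of $p$ onto a subspace defined by at most $h-1$ tight inequalities. Enumerating these subspaces gives $CM^{0.2}$ candidates per leaf, and evaluating $F_v$ at one candidate costs $CN$. By Lemma 4.5, Search$(v)$ and Search$(-v)$ therefore yield an exact maximizer of $|F_v|$ in at most $M^6$ operations. If $F_v\equiv0$, any filter will do.

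*Approximating $v^*$.* Apply the Frank–Wolfe method, starting at $(0,0)$, to
$$\min\ \tfrac12\|f-y\|^2+\tfrac\beta K\,\zeta\quad\text{subject to}\quad\|f\|_\phi\le\zeta\le R .$$
The optimal value is $p^*$ because $R^*(\beta)\le R$. The feasible set is the convex hull of $(0,0)$ and the points $(\pm R\bar\phi(q),R)$ with $\|q\|=1$. Each linear subproblem thus amounts to maximizing $|F_{y-f}|$. Support reduction after every iteration costs $O(n^3)$ and keeps $y-f$ admissible.

The curvature constant is at most $\max\|f-f'\|^2\le nL^4$, the maximum being over feasible points. After $j$ iterations the objective gap is therefore at most $2nL^4/(j+2)$ (Jaggi, 2013, Theorem 1). By strong convexity of (2), the gap is at least $\frac12\|f-f^*\|^2$. After $M^5$ iterations, $v=y-f$ satisfies
$$\sup_u|F_v(u)-F_{v^*}(u)|\le\sqrt{nh}\,KL\,\|v-v^*\|\le2\sqrt h\,NL^3M^{-5/2}\le\frac1{LM}.\tag{12}$$

*Selecting the patterns.* Let $\mathcal I$ consist of the patterns of all cells in the leaves stored by Search$(\pm v)$ for this final $v$. Then $|\mathcal I|\le M^5$, and the total work is at most $M^{12}$. By (3), every nonzero optimal filter maximizes $F_{v^*}$ or $F_{-v^*}$. By (12) and Lemma 4.5, it lies in $\mathcal K_S$ for some $S\in\mathcal I$.

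*Exactness.* Write an optimal network as $f^*=\sum_j\alpha_j\bar\phi(q_j)$ with $\sum_j|\alpha_j|=R^*(\beta)$, and assign each $q_j$ to such a cone $\mathcal K_S$. Add $|\alpha_j|q_j/K$ to $c_S'$ if $\alpha_j>0$, and to $c_S$ otherwise. This gives a feasible point of (4) with prediction $f^*$. By the triangle inequality, its objective is at most $p^*$.

Conversely, the pairs in Theorem 2.1 turn any feasible point of (4) into a network with the same objective. Support reduction leaves at most $n$ filters and does not increase the objective. The two optimal values therefore agree, and the recovered network is optimal. ∎

## 5 Concluding remarks

For smoothed data and bounded network norm, the filter size need not appear in the exponent of exact convex training. The result is asymptotic. Its constants are far too large for direct implementation, and the algorithm does not certify that the high-probability event occurred.

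Two questions remain open. One is whether the dependence on $R$ can be removed, which would cover interpolation of noisy labels. The other is whether $\kappa$ can be removed, which would give polynomial dependence on $1/\sigma$ for fixed $h$ with an absolute exponent of $K$.

## A Appendix

### A.1 Moment estimates and proof of Lemma 4.1

**Densities.** Let $\gamma_{ik,u}$ be the density of $x_{ik}^Tu$. The function $\ln\gamma_{ik,u}(w)$ is concave in $w$. It is $C\sigma^{-2}$-Lipschitz in $(u,w)$ for $u$ in a facet and $|w|\le1$. Hence, for $u$ in the root,
$$\tfrac12\nu_{ik}\le\gamma_{ik,u}(w)\le2\nu_{ik}\quad(|w|\le L^{-4}),\qquad\gamma_{ik,u}(w)\le2\nu_{ik}e^{C|w|/\sigma^2}\quad(w\in\mathbb R).\tag{13}$$

Let $J_{ik}$ be the indicator that the hyperplane of $x_{ik}$ meets $Q$. Write $w=x_{ik}^Tu_Q$, and let $x^\perp$ be the component of $x_{ik}$ orthogonal to $u_Q$. These two variables are independent. If $J_{ik}=1$, then $|w|\le\sqrt h\rho\|x_{ik}\|$. This implies $|w|\le2\sqrt h\rho\|x^\perp\|$ and $\|x_{ik}\|\le2\|x^\perp\|$. On this range of $w$, the density is at most $2\nu_{ik}e^{\|x^\perp\|}$. Integrating first over $w$ gives
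$$\mathbb E\big[(1+\|x_{ik}\|)^pJ_{ik}\big]\le C_p\,\nu_{ik}\rho.\tag{14}$$
For $u\in Q$, the $k$th summand of $r_i(u)$ lies between $0$ and $\sqrt h\rho\|x_{ik}\|J_{ik}$.

**Sums.** Say that $Y$ has *order* $\eta$ if $\mathbb E|Y|^p\le C_p(\eta+\eta^{p/2})$ for all even $p\ge2$, with $C_p$ depending only on $p$ and $h$. Centering preserves order, as do sums of $C$ terms. For independent centered variables, Rosenthal's inequality (1970) states that
$$\mathbb E\Big|\sum_jY_j\Big|^p\le C_p\Big[\Big(\sum_j\mathbb EY_j^2\Big)^{p/2}+\sum_j\mathbb E|Y_j|^p\Big].$$
Thus orders add over such sums. They also add over centered functions of the patches of one image, since these patches split into at most $h^2$ classes of pairwise disjoint patches.

Put $\mu_i=\rho\sum_k\nu_{ik}\le K\rho/\sigma$. By (14), $\tilde r_i(u)/\rho$ has order $\mu_i$, and $\mathbb Er_i(u)\le C\rho\mu_i$. Since $y_i$ is independent of $x_i$, the sum $y^T\tilde r(u)/\rho$ has order $\mu$. Likewise, $\sum_{i,k}J_{ik}$ has mean at most $C\mu$, and its centered version has order $\mu$.

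For $G_q$, write
$$\bar\phi_i(q)r_i=\bar\phi_i(q)\tilde r_i+\big(\bar\phi_i(q)-\mathbb E\bar\phi_i(q)\big)\mathbb Er_i+\text{constant}.$$
The second term has $L_p$ norm at most $C_pK^{-1/2}\rho\mu_i\le C_p\rho\sqrt{\mu_i}$.

For the first term, convexity reduces the estimate to $(x_{ik'}^Tq)_+\tilde r_i$ for a single $k'$. The part of $\tilde r_i$ coming from patches disjoint from $k'$ is independent of $x_{ik'}$. For each of the at most $h^2$ remaining patches $k$, bound $\|x_{ik'}\|$ by $\|x_{ik}\|$ plus the norm of its pixels outside patch $k$. These pixels are independent of $x_{ik}$, so (14) applies. Both terms, divided by $\rho$, thus have order $\mu_i$. It follows that $G_q(u)/\rho$ has order $\mu$.

**Uniformity.** The bounds on pixels and on $\xi$ follow from Gaussian tails. Given these bounds, all functions of $u$ and $q$ above are $M^3$-Lipschitz. By (6), it suffices to control them on $M^{-10}$-nets. This involves at most $M^C$ random variables over all cubes. Markov's inequality gives
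$$\mathbb P\big(|Y|>\sqrt L\,\|Y\|_{L_p}\big)\le L^{-p/2}.\tag{15}$$
For a sufficiently large constant $p=p(h,a)$, the union bound is at most $M^{-4}$. Since $C_p\sqrt L\le L/2$, the lemma follows. ∎

### A.2 Smooth expectations and proof of Lemma 4.2

**Lemma A.1.** *Let $\|q\|\le\sqrt h$, and let $\chi$ be measurable with $|\chi(w)|\le C(1+|w|)$. Suppose that $\operatorname{dist}(E_{k'}^Tu,\mathbb RE_k^Tq)\ge L^3\rho$ for all $u\in Q$. Then*
$$u\mapsto\mathbb E\big[\chi(x_{ik}^Tq)(x_{ik'}^Tu)_+\big]$$
*is uniformly within $M^{-10}$ of a polynomial of degree $10\ell$ on $Q$.*

**Proof.** Let $x$ be the vector of the at most $2h$ pixels involved, and let $\varphi$ be its density. Put $U=E_{k'}^Tu$ and $W=E_k^Tq$. Choose $e\perp W$ with $e^TU=1$ and $\|e\|=1/\operatorname{dist}(U,\mathbb RW)$. For a direction $\Delta$, let $x_\eta=(I+\eta e\Delta^T)x$. Then
$$x_\eta^TW=x^TW,\qquad x_\eta^TU=x^T(U+\eta\Delta).$$
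Replacing $U$ by $U+\eta\Delta$ therefore amounts to replacing $\varphi$ by the Gaussian density $\varphi_\eta$ of $x_\eta$. In particular, the expectation is smooth.

At $\eta=0$, the $j$th derivative of $\ln\varphi_\eta(x)$ is bounded by $C_j\sigma^{-2}(1+\|x\|)^2(\|e\|\|\Delta\|)^j$. Hence
$$\big|\partial_\eta^j\varphi_\eta(x)\big|_{\eta=0}\le C_j\big(\|e\|\|\Delta\|/\sigma^2\big)^j(1+\|x\|)^{2j}\varphi(x).$$
Differentiating under the integral bounds the $j$th directional derivative of the expectation by $C_jL^{-j}$, at every point of $Q$ and for $\|\Delta\|\le\sqrt h\rho$. Taylor's theorem with $j=10\ell+1$ completes the proof. ∎

**Proof of Lemma 4.2.** Since $\phi-r$ is linear in $u$, the difference
$$v^T\phi(u)-y^T\tilde r(u)+\sum_j\alpha_jG_{q_j}(u)$$
equals a linear function plus
$$y^T\mathbb E\phi(u)-\sum_j\alpha_j\,\mathbb E\big[\bar\phi(q)^T\phi(u)\big]\Big|_{q=q_j}.$$
Apply Lemma A.1 to the first term with $q=0$ and $\chi=1$, and to the second with $\chi=(\cdot)_+$. Regularity supplies the hypothesis, because
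$$\operatorname{dist}(E_{k'}^Tu,\mathbb RE_k^Tq_j)\ge\operatorname{dist}(u,\mathbb RE_{k'}E_k^Tq_j).$$
The coefficients of these expectations have total absolute value at most $3LN$. This proves (7). All terms of (7) other than $P$ are bounded by $M^2$, so $P\in\mathcal P$.

Lemma 4.1(b) now gives $|v^T\phi-P|\le(R+2)L\tau(\rho)$. Interpolation reproduces $P$ and has operator norm at most $C$. Therefore $|I_Q-v^T\phi|\le CRL\tau(\rho)\le L^2\tau(\rho)$, which gives the score bound. ∎

### A.3 Proof of Lemma 4.3

**Geometry.** For $u,z$ in the same root,
$$\operatorname{dist}(u,\mathbb Rz)\ge\|u-z\|/C,\qquad\operatorname{dist}(E_{k'}^Tu,\mathbb RE_k^Tz)\ge1/C\quad(k\ne k').\tag{16}$$
For the first bound, $u$ and $z$ share a coordinate equal to $\pm1$. Thus $|1-\eta|\le\|u-\eta z\|$, and so $\|u-z\|\le(1+\sqrt h)\|u-\eta z\|$ for every $\eta$.

For the second, $E_{k'}E_k^T$ is a nilpotent contraction. Hence $|z^TE_{k'}E_k^Tz|<\|z\|^2$, since equality would give an eigenvalue $\pm1$. There are finitely many $h\times h$ zero-one matrices, so compactness makes the gap uniform. This proves the bound for $u=z$. It extends to all $u$ in the root because $\|u-z\|\le\sqrt hL^{-4}$.

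**Construction.** Fix a smooth $\omega_0$ supported in $[-1,1]$ with $\omega_0^{(h-1)}(0)=1$, and let $\omega=\omega_0^{(h-1)}$. Define
$$\chi_{ik}^z=\frac{\nu_{ik}\,\omega''(x_{ik}^Tz/s)}{\gamma_{ik,z}(x_{ik}^Tz)},\qquad(\hat b_z)_i=\sum_k\big(\chi_{ik}^z-\mathbb E\chi_{ik}^z\big),\qquad b_z=\frac{\hat b_z}{L\sqrt{\nu s}}.$$
By (13), $|\chi_{ik}^z|\le C$, and $\chi_{ik}^z\ne0$ with probability at most $4\nu_{ik}s$. Hence $(\hat b_z)_i$ has order $\mu_i/\Lambda$, and $\mathbb E\|\hat b_z\|^2\le C\nu s$.

**The bumps.** For $u\in Q$, write $u=\alpha z+u^\perp$ with $u^\perp\perp z$. Then $|\alpha-1|\le\|u-z\|\le1/2$. The variable $T_{ik}=-x_{ik}^Tu^\perp/(\alpha s)$ is independent of $x_{ik}^Tz$. Integration by parts gives $\int\omega''(w)(w-T)_+\,dw=\omega(T)$. Therefore
$$\sum_{i,k}\mathbb E\big[\chi_{ik}^z(x_{ik}^Tu)_+\big]=\nu s^2\psi_z(u),\qquad\psi_z(u):=\alpha\sum_{i,k}\frac{\nu_{ik}}\nu\,\mathbb E\,\omega(T_{ik}).$$

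The first bound in (9) follows from $\omega(0)=1$ and $\mathbb E|T_{ik}|\le C\|u-z\|/s$. By (16), $T_{ik}$ is Gaussian with standard deviation $\varsigma\ge\sigma\|u-z\|/(Cs)$. Integrating by parts $h-1$ times gives $|\mathbb E\omega(T_{ik})|\le C\varsigma^{-h}$, which is the second bound.

Up to a linear function, $\mathbb E[\hat b_z^T\tilde r(u)]$ equals $\mathbb E[\hat b_z^T\phi(u)]$. Besides the terms just computed, the latter contains
$$\mathbb E[\chi_{ik}^z(x_{ik'}^Tu)_+]\quad(k\ne k'),\qquad-\mathbb E\chi_{ik}^z\,\mathbb E(x_{ik'}^Tu)_+\quad(\text{all }k,k').$$
There are at most $2M^2$ such terms. Since $L^3\rho\le1/L$, Lemma A.1 applies to the first kind by (16), and to the second with $q=0$. Thus
$$\mathbb E[\hat b_z^T\tilde r(u)]=(\text{a polynomial of degree at most }10\ell)+\nu s^2\psi_z(u)\pm M^{-7}.\tag{17}$$

**Near-orthogonality.** Let $z\ne z'$. Conditional on $x_{ik}^Tz$, the variable $x_{ik'}^Tz'$ has a Gaussian density $\varphi$ with standard deviation $\varsigma\ge\sigma\|z-z'\|/C$, by (16). We have
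$$\mathbb E\big[\chi_{ik'}^{z'}\mid x_{ik}^Tz\big]=\int\omega''(w/s)\,\varphi(w)\,\frac{\nu_{ik'}}{\gamma_{ik',z'}(w)}\,dw.$$
On $[-s,s]$, the $j$th derivatives of the last two factors are bounded by $C\varsigma^{-j-1}$ and $C\sigma^{-2j}$, respectively, for $j<h$. After $h-1$ integrations by parts, the integral is bounded in absolute value by $C(s/(\sigma^2\|z-z'\|))^h$.

Only overlapping patches contribute to covariances, and $\mathbb E|\chi_{ik}^z|\le C\nu_{ik}s$. It follows that
$$|\mathbb E\,\hat b_z^T\hat b_{z'}|\le C\nu s\Big(\frac s{\sigma^2\|z-z'\|}\Big)^h.$$
Summing over an $L^2s$-separated set $Z$ of size $t$ gives
$$\mathbb E\Big\|\sum_{z\in Z}\hat b_z\Big\|^2\le Ct\nu s.\tag{18}$$

**Concentration.** We first note that $\max_i\mu_i\le L\mu^{1-1/a}$. If $\kappa=K$, then $\mu_i\le K\rho/\sigma\le1$. Otherwise, the formula for the Gaussian density shows that all $\nu_{ik}$ agree within a factor $e^{h/(2\sigma^2)}=\kappa$. Then $\mu_i\le\kappa\mu/n$, and $n\ge N^{1/a}\ge\mu^{1/a}$.

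Suppose $Y_i$ and $Y_i'$ are functions of image $i$ that have order $\mu_i$. Cauchy–Schwarz gives $\mathbb E|Y_iY_i'|^p\le C_p(\mu_i+\mu_i^p)$. By Rosenthal's inequality, the centered sum of these products has $L_p$ norm at most
$$C_p\Big(\mu+\sum_i\mu_i^2\Big)^{1/2}\le C_p\sqrt{2L}\,\mu^{1-1/(2a)}.$$
Apply (15) and the net argument of Appendix A.1. With probability at least $1-M^{-3}$, the pixel bounds hold and, for all steps, all $z,z'\in\Gamma$ and all $u\in Q$,
$$\hat b_z^T\hat b_{z'}=\mathbb E[\hat b_z^T\hat b_{z'}]\pm L^2\mu^{1-1/(2a)},$$
$$\hat b_z^T\tilde r(u)=\mathbb E[\hat b_z^T\tilde r(u)]\pm L^2\rho\,\mu^{1-1/(2a)},\qquad|\xi^T\hat b_z|\le L\|\hat b_z\|.$$
The last inequality is a Gaussian tail bound conditional on the images.

By (8),
$$tL^2\mu^{1-1/(2a)}\le\nu s/L^2,\qquad tL^2\rho\,\mu^{1-1/(2a)}\le\nu s^2/L^2.$$
The first inequality and (18) give $\|\sum_{z\in Z}\hat b_z\|^2\le Ct\nu s$. Similarly, $\|\hat b_z\|^2\le C\nu s$. These bounds imply (10).

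Finally, $\sigma\nu s^2/(L\sqrt{\nu s})=H$. Summing (17) over $Z$ and using the second inequality gives (11). All other terms in (11) are bounded by $M^4$, so $P_Z\in\mathcal P$. ∎

### A.4 Proof of Corollary 2.1

If $\beta\ge M^2$, then $|F_y|\le\beta$ and the zero network is optimal. Otherwise, use one pair of variables for each cell of each stored leaf, constrained to the cone generated by that cell. The exactness proof in Section 4.5 applies unchanged. The projection $\Pi$ onto the product $\mathcal K$ of these cones takes $M^{O(1)}$ operations, by the enumeration of tight inequalities described there. All exponents here are absolute.

The convex objective $\Phi$ has a constrained minimizer in the ball of radius $R$. On this ball it has a Lipschitz constant $L_\Phi=M^{O(1)}$. Since $\Pi$ maps the ball into itself,
$$\Phi(\Pi c)\le\Phi(c)+L_\Phi\operatorname{dist}(c,\mathcal K).$$
The right side is convex and has minimum $p^*$ on the ball. The ellipsoid method minimizes it to accuracy $\epsilon$ in $M^{O(1)}\log(2/\epsilon)$ operations. We project the result and convert it to a network.

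For the second statement, Gaussian concentration gives $\|y\|\le4\sqrt n$ with probability at least $1-e^{-2n}$. Comparison with the zero network gives $R^*(\beta)\le K\|y\|^2/(2\beta)\le8/\lambda$. Take $R=\max\{1,8/\lambda\}$. ∎

### A.5 Proof of Proposition 3.1

We use the encoding of cliques by Sidon sets and spike functions of Froese et al. (2026), and check that it survives smoothing.

Consider a graph on $\{1,\dots,V\}$, with $2\le k\le V$. Give vertex $i$ the code $s_i=2V^2i+i^2\le3V^3$. The sum of two codes determines $i+i'$ and $i^2+i'^2$, and hence the unordered pair of vertices. Put
$$h=k+1,\qquad T=k+\tbinom k2,\qquad\theta=1/(9kTV^3),$$
and write $u=(u_0,\dots,u_k)$. For a linear form $p$ and an integer $c$,
$$\big(p-\theta(c-\tfrac18)u_0\big)_+-2(p-\theta cu_0)_++\big(p-\theta(c+\tfrac18)u_0\big)_+=\big(\tfrac\theta8|u_0|-|p-\theta cu_0|\big)_+.$$

Form $T$ groups of these spikes. For each $1\le j\le k$, take $p=u_j$ and let $c$ range over the vertex codes. For each $j<j'$, take $p=u_j+u_{j'}$ and let $c$ range over the code sums of edges. Each spike contributes three clean samples in $[-1,1]^h$, so $n=V^{O(1)}$. Give them labels $\eta(\frac12,-1,\frac12)$, where $\eta=\theta/(32n)$. Put $\gamma=\eta\theta/16$.

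Spikes in one group have disjoint supports. Each group therefore contributes between $0$ and $\gamma|u_0|$ to $y^T\phi(u)$ on the clean data. If all groups contribute, each $u_j/(\theta u_0)$ is within $1/8$ of a vertex code. The sum of any two of these codes is then within $3/8$ of an edge sum, and so equals it. The corresponding vertices form a clique.

Without a clique, the clean data thus have $\max|F_y|\le\gamma(T-1)$. Given a clique $i_1,\dots,i_k$, the filter $(1,\theta s_{i_1},\dots,\theta s_{i_k})$ gives $\max|F_y|\ge\gamma(T-\frac14)$. Set $\beta=\gamma(T-\frac12)$.

Choose $\sigma=V^{-c_0}$ for a sufficiently large absolute constant $c_0$. With probability at least $0.99$, the noise changes $\max|F_y|$ by at most $\gamma/8$, and
$$\|y\|\le2\eta\sqrt n,\qquad\max_{\|u\|=1}\|\phi(u)\|^2\le4nh.$$
On this event, $R^*(\beta)\le\|y\|^2/(2\beta)\le1$.

Without a clique, $|F_y|\le\beta$ and $p^*=\frac12\|y\|^2$. With a clique, a single filter lowers this value by at least $(\gamma/8)^2/(8nh)$. Accuracy $\epsilon=\gamma^2/(1024nh)$ distinguishes the two cases. Since $n/(\sigma\epsilon)=V^{O(1)}$, the assumed algorithm decides $k$-Clique in time $C'(k)V^{o(k)}$ with probability at least $0.74$. ∎
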